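# Matching for teams: a direct proof of existence and duality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the team matching model of Carlier and Ekeland, finitely many populations of equal size must be sorted into teams by a balanced system of transfers. For compact metric spaces of types and qualities and continuous costs, they proved that equilibria exist and are characterized by two optimization problems, both solvable and with the same value. We give a short proof under the same assumptions. The transfers are chosen by maximizing over an explicit compact set, and a single comparison shows that a theorem of the alternative supplies the teams. Only the theorems of Ascoli, Hahn–Banach and Riesz are used; no duality theorem for mass transportation is needed. We also prove the extension to a compact measured space of categories with jointly continuous costs, which Carlier and Ekeland stated without proof.

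## 1 Introduction

Suppose that making one unit of a good takes one agent from each of $N+1$ populations, for instance a buyer and $N$ kinds of workers. Every agent looks at the payment attached to each quality of the good and picks the quality that suits her best. Can the payments be set so that every team breaks even and all populations choose the same distribution of qualities? Carlier and Ekeland [4] showed that they can when the spaces are compact metric and the costs are continuous. They also identified the equilibria through a pair of dual optimization problems. These results are Theorems 3 and 4 and Proposition 2 of [4], in the numbering of the October 2007 version.

The proofs we know establish a duality theorem and, separately, produce optimal transfers. In [4], Kantorovich duality is used to compute certain Fenchel conjugates. Their sum is the conjugate of an infimal convolution, and two compactness arguments show that this convolution is exact and lower semicontinuous. The same scheme is used for Wasserstein barycenters in [1, 3], and the numerical papers [5, 12] rely on [4] for existence. Chiappori, McCann and Nesheim [7] take a shorter route, by passing to a linear program on the space of teams. That route rests on multi-marginal Kantorovich duality with attainment (see [11], or [6] for a recent account), after which payoffs must be converted into prices and a quality selected for each team. One can also equate the two values by a minimax theorem, as [9] does for a constrained variant, but the existence of optimal transfers then needs its own argument.

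The aim of this note is to replace these stages by one computation. We take the best transfers in an explicit compact set and compare them with competitors from the same set. The resulting inequality says that a certain linear space of functions on teams contains no strictly positive function. Some probability measure therefore annihilates that space, and its marginals complete the equilibrium. There are no conjugate functions, maximizing sequences, measurable selections or gluings of plans. The equality of the two values comes last, as a consequence of existence.

The ingredients have a history. Working with measures on teams, and reading prices off the transforms of payoffs, are ideas of [7]. The equicontinuity of $c$-transforms is the source of compactness in [4] as well. Subtracting the mean of the transforms is the unregularized form of the geometric mean step in [2]. Solving the dual problem first and deducing the assignment from its optimality goes back at least to Gangbo [10], who differentiates the dual functional. Edwards [8] proves Kantorovich duality directly from the Hahn–Banach theorem, and Lemma 1 below is a classical form of Gordan's alternative. Our contribution is the way these are combined in the proof of Theorem 1, and its adaptation to a measured space of categories.

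Section 2 recalls the model, and section 3 the two optimization problems. The main theorem is proved in section 4. Section 5 records two consequences for mass transportation. Section 6 states the extension to a measured space of categories, which is proved in the appendix. Sections 2 to 4 do not depend on anything after them.

## 2 The model

### 2.1 Data and assumptions

We write $C(Y)$ for the continuous real functions on a compact metric space $Y$, and $\Delta(Y)$ for its Borel probability measures. The set of probabilities on a product with marginals $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The data are:

- a nonempty compact metric space $(Z,d)$ of qualities;
- for $j=0,\dots,N$, a compact metric space $X_j$ of types and a distribution $\mu_j\in\Delta(X_j)$;
- for $j=0,\dots,N$, a cost $c_j\in C(X_j\times Z)$.

A family of transfers $\varphi=(\varphi_0,\dots,\varphi_N)\in C(Z)^{N+1}$ is *balanced* if $\sum_j\varphi_j=0$ on $Z$. The least net cost available to type $x_j$ is the continuous function

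$$\varphi_j^{c_j}(x_j):=\min_{z\in Z}\{c_j(x_j,z)-\varphi_j(z)\}.$$

By definition,

$$c_j(x_j,z)-\varphi_j(z)-\varphi_j^{c_j}(x_j)\ge 0\quad\text{on }X_j\times Z. \tag{1}$$

### 2.2 Equilibria

**Definition 1.** *A matching equilibrium is a triple $(\varphi,\gamma,\nu)$, where $\varphi$ is balanced, $\nu\in\Delta(Z)$, and, for each $j$, $\gamma_j\in\Pi(\mu_j,\nu)$ and equality holds in (1) $\gamma_j$-almost everywhere.*

## 3 Two optimization problems

Let $W_{c_j}(\mu_j,\nu)$ be the infimum of $\int c_j\,d\gamma_j$ over $\gamma_j\in\Pi(\mu_j,\nu)$, and call $\gamma_j$ *optimal* if it attains this infimum. Set

$$D(\varphi):=\sum_{j=0}^N\int_{X_j}\varphi_j^{c_j}\,d\mu_j,\qquad J(\nu):=\sum_{j=0}^N W_{c_j}(\mu_j,\nu).$$

The two problems of [4] are

$$(\mathcal P)\quad\sup\{D(\varphi):\varphi\text{ balanced}\},\qquad\qquad(\mathcal P^*)\quad\inf\{J(\nu):\nu\in\Delta(Z)\}.$$

The function $D$ is continuous for the uniform norm, because $\|\varphi_j^{c_j}-\psi_j^{c_j}\|_\infty\le\|\varphi_j-\psi_j\|_\infty$. It does not change if we add to the $\varphi_j$ constants with sum zero. The following is the usual complementary slackness argument.

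**Proposition 1.** *Let $\varphi$ be balanced and $\nu\in\Delta(Z)$. Then $D(\varphi)\le J(\nu)$. If $\gamma_j\in\Pi(\mu_j,\nu)$ for all $j$, then $(\varphi,\gamma,\nu)$ is an equilibrium if and only if $D(\varphi)=J(\nu)$ and every $\gamma_j$ is optimal.*

**Proof.** Integrating (1) against the elements of $\Pi(\mu_j,\nu)$ gives

$$\int\varphi_j^{c_j}\,d\mu_j+\int\varphi_j\,d\nu\ \le\ W_{c_j}(\mu_j,\nu)\ \le\ \int c_j\,d\gamma_j. \tag{2}$$

The left inequalities add up to $D(\varphi)\le J(\nu)$, so they are all equalities exactly when $D(\varphi)=J(\nu)$. The two ends of (2) agree exactly when (1) is an equality $\gamma_j$-a.e. $\square$

## 4 Existence and characterization of equilibria

### 4.1 A theorem of the alternative

**Lemma 1.** *Let $T$ be a nonempty compact metric space and $S$ a linear subspace of $C(T)$ such that $\min_T f\le0$ for every $f\in S$. Then some $\eta\in\Delta(T)$ satisfies $\int f\,d\eta=0$ for every $f\in S$.*

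**Proof.** Since $S=-S$, the sublinear function $f\mapsto\max_T f$ is nonnegative on $S$. By the Hahn–Banach theorem, the zero form on $S$ extends to a linear form $L$ on $C(T)$ with $Lf\le\max_T f$. Applying this to $-f$ gives $Lf\ge\min_T f$. Thus $L$ is positive and $L1=1$, and by the Riesz theorem $L$ is integration against a probability. $\square$

### 4.2 Existence

**Theorem 1.** *Under the assumptions of section 2.1, a matching equilibrium exists.*

**Proof.** *Step 1: the transfers.* Fix $z_0\in Z$ and put

$$\delta(z,z'):=\max_j\ \max_{x_j\in X_j}|c_j(x_j,z)-c_j(x_j,z')|.$$

Let $K$ be the set of balanced families $\varphi$ such that

$$\varphi_j(z_0)=0,\qquad|\varphi_j(z)-\varphi_j(z')|\le2\delta(z,z')\qquad\text{for all }j,z,z'.$$

It contains $0$, and it is compact by Ascoli's theorem, since the costs are uniformly continuous. Let $\varphi$ maximize $D$ on $K$. On the space of teams $T:=X_0\times\dots\times X_N\times Z$, define

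$$g(x,z):=\sum_{j=0}^N\big(c_j(x_j,z)-\varphi_j^{c_j}(x_j)\big).$$

Because $\varphi$ is balanced, $g$ is the sum of the left sides of (1). In particular $g\ge0$.

*Step 2: the comparison.* Let $A$ be the linear space of functions $a(x)=\sum_j a_j(x_j)$ with $a_j\in C(X_j)$ and $\int a_j\,d\mu_j=0$. We claim that

$$\min_T\,(g-a)\le0\qquad\text{for all }a\in A. \tag{3}$$

Given $a$, define

$$v_j(z):=\min_{x_j\in X_j}\big\{c_j(x_j,z)-\varphi_j^{c_j}(x_j)-a_j(x_j)\big\},\qquad\bar v:=\frac1{N+1}\sum_jv_j,\qquad\psi_j:=v_j-\bar v.$$

The family $\psi$ is balanced. Each $v_j$, and hence $\bar v$, varies by at most $\delta(z,z')$ between $z$ and $z'$. So $\psi-\psi(z_0)\in K$, and $D(\psi)\le D(\varphi)$. On the other hand, the definition of $v_j$ gives

$$c_j(x_j,z)-\psi_j(z)\ \ge\ \varphi_j^{c_j}(x_j)+a_j(x_j)+\bar v(z).$$

Minimize over $z$, integrate against $\mu_j$ and sum over $j$:

$$D(\psi)\ \ge\ D(\varphi)+\min_Z\sum_jv_j\ =\ D(\varphi)+\min_T\,(g-a).$$

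The last equality holds because, for fixed $z$, the variables $x_j$ can be minimized separately. This proves (3).

*Step 3: the teams.* Every function $tg-a$, with $t\in\mathbb R$ and $a\in A$, has a nonpositive minimum. For $t>0$ this is (3) applied to $a/t$, and for $t\le0$ it follows from $tg-a\le g-a$. Lemma 1 therefore gives $\eta\in\Delta(T)$ with

$$\int a\,d\eta=0\quad\text{for all }a\in A,\qquad\qquad\int g\,d\eta=0.$$

Let $\nu$ and $\gamma_j$ be the marginals of $\eta$ on $Z$ and on $X_j\times Z$. Taking $a(x)=f(x_j)-\int f\,d\mu_j$ with $f\in C(X_j)$ shows that $\gamma_j\in\Pi(\mu_j,\nu)$. Since $\int g\,d\eta=0$, each of the nonnegative functions in (1) vanishes $\gamma_j$-a.e. Hence $(\varphi,\gamma,\nu)$ is an equilibrium. $\square$

### 4.3 Duality and characterization

**Theorem 2.** *Under the assumptions of section 2.1, both $(\mathcal P)$ and $(\mathcal P^*)$ have solutions, and*

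$$\max(\mathcal P)=\min(\mathcal P^*).$$

*A triple $(\varphi,\gamma,\nu)$ is a matching equilibrium if and only if $\varphi$ solves $(\mathcal P)$, $\nu$ solves $(\mathcal P^*)$, and each $\gamma_j$ is an optimal element of $\Pi(\mu_j,\nu)$.*

**Proof.** By Proposition 1, $D(\varphi)\le J(\nu)$ for all admissible $\varphi$ and $\nu$, with equality at the equilibrium of Theorem 1. So both problems have solutions and their values agree. It follows that an admissible pair satisfies $D(\varphi)=J(\nu)$ exactly when $\varphi$ solves $(\mathcal P)$ and $\nu$ solves $(\mathcal P^*)$. The characterization is now the second assertion of Proposition 1. $\square$

## 5 Two remarks on mass transportation

The transport results on which the earlier proofs rely can be recovered from the argument above.

**The linear program.** Let $\bar c(x):=\min_z\sum_jc_j(x_j,z)$. In the proof of Theorem 1, $g\ge0$ gives $\bar c(x)\ge\sum_j\varphi_j^{c_j}(x_j)$, and $\int g\,d\eta=0$ gives equality $\eta$-a.e. So the marginal of $\eta$ on $X_0\times\dots\times X_N$ minimizes the integral of $\bar c$ among probabilities with marginals $\mu_0,\dots,\mu_N$, and the minimum is $D(\varphi)$. This is the linear program of [7] and of [4, section 6].

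**Kantorovich duality.** Let $X$ be compact metric, $c\in C(X\times Z)$, $\mu\in\Delta(X)$ and $\lambda\in\Delta(Z)$. Apply Theorem 1 with $N=1$, $(X_0,\mu_0,c_0)=(X,\mu,c)$, $(X_1,\mu_1)=(Z,\lambda)$ and

$$c_1(y,z):=d(y,z)+\max_{x\in X}|c(x,y)-c(x,z)|.$$

For $\gamma_1$-a.e. $(y,z)$, the quality $z$ is a best choice for $y$, and also for some $x\in X$, because $\gamma_0$ and $\gamma_1$ have the same marginal on $Z$. Both agents weakly prefer $z$ to $y$. Adding the two inequalities cancels the transfers and leaves $c_1(y,z)+c(x,z)\le c(x,y)$, so $y=z$. Thus $\nu=\lambda$, and (2), now an equality, reads

$$\int\varphi_0^{c}\,d\mu+\int\varphi_0\,d\lambda=W_c(\mu,\lambda)=\int c\,d\gamma_0.$$

This is Kantorovich's theorem for continuous costs on compact metric spaces, with attainment on both sides.

## 6 A measured space of categories

We turn to the setting of [4, section 8]. Let $\Theta$, $X$ and $Z$ be nonempty compact metric spaces, and let $m$ be a nonzero finite Borel measure on the space of categories $\Theta$, which includes the consumers. We assume that:

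- $(\mu_\theta)_{\theta\in\Theta}$ is a Borel family in $\Delta(X)$;
- the cost $(\theta,x,z)\mapsto c_\theta(x,z)$ is jointly continuous.

Transfers are now bounded functions $\varphi_\theta(z)$, measurable in $\theta$ for each $z$ and continuous in $z$ for $m$-a.e. $\theta$. They are *balanced* if $\int\varphi_\theta(z)\,dm(\theta)=0$ for every $z$. Equilibria are defined as in Definition 1, with "for $m$-a.e. $\theta$" in place of "for each $j$". Problems $(\mathcal P)$ and $(\mathcal P^*)$ keep their form, with

$$D(\varphi):=\int_\Theta\int_X\varphi_\theta^{c_\theta}\,d\mu_\theta\,dm(\theta),\qquad J(\nu):=\int_\Theta W_{c_\theta}(\mu_\theta,\nu)\,dm(\theta).$$

The next statement is Theorem 5 of [4], whose proof is omitted there. For a continuum of measures with quadratic cost, duality is also studied in [3].

**Theorem 3.** *Under the assumptions of this section, equilibria exist, both problems have solutions, and $\max(\mathcal P)=\min(\mathcal P^*)$. A triple $(\varphi,\gamma,\nu)$ is an equilibrium if and only if $\varphi$ solves $(\mathcal P)$, $\nu$ solves $(\mathcal P^*)$, and $\gamma_\theta$ is an optimal element of $\Pi(\mu_\theta,\nu)$ for $m$-a.e. $\theta$.*

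The proof has the same three steps as that of Theorem 1. It uses, in addition, weak compactness and the disintegration theorem.

## Appendix: proof of Theorem 3

Rescaling $m$, we may assume that it is a probability. Let $\mu$ be the probability $dm(\theta)\,d\mu_\theta(x)$ on $\Theta\times X$, and fix a countable dense set $Q\subset Z$.

**Measurability.** After a change on a null set of categories, any family of transfers is continuous in $z$ for every $\theta$ and jointly Borel. Then $\varphi_\theta^{c_\theta}(x)$ is bounded and jointly Borel, being an infimum over $Q$. So $D$ is well defined.

For fixed $\nu$, the map $(\theta,\lambda)\mapsto W_{c_\theta}(\lambda,\nu)$ is bounded and lower semicontinuous on $\Theta\times\Delta(X)$. Indeed, if $(\theta_n,\lambda_n)\to(\theta,\lambda)$, then $c_{\theta_n}\to c_\theta$ uniformly, and any sequence of plans in $\Pi(\lambda_n,\nu)$ has a subsequence converging weakly to an element of $\Pi(\lambda,\nu)$. Since $\theta\mapsto\mu_\theta$ is Borel, $J$ is well defined.

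**Step 1: the transfers.** Fix $z_0\in Z$ and put $\delta(z,z'):=\max_{\theta,x}|c_\theta(x,z)-c_\theta(x,z')|$. Let $K$ consist of the balanced transfers with

$$\varphi_\theta(z_0)=0,\qquad|\varphi_\theta(z)-\varphi_\theta(z')|\le2\delta(z,z')\qquad\text{for all }\theta,z,z'.$$

Let $\rho$ be a probability on $Q$ charging every point. Identifying transfers that agree for a.e. $\theta$, we view $K$ as a nonempty bounded convex subset of the Hilbert space $H:=L^2(m\otimes\rho)$.

If a sequence in $K$ converges in $H$, then a subsequence converges, for a.e. $\theta$, at every point of $Q$. By equicontinuity it converges uniformly on $Z$ for those $\theta$. By dominated convergence, the limit, set to zero for the other $\theta$, belongs to $K$, and $D$ converges along the subsequence to its value at the limit. The sets $\{\varphi\in K:D(\varphi)\ge s\}$ are therefore closed. They are also bounded, and convex because $D$ is concave, so they are weakly compact. Hence $D$ attains its maximum $M$ on $K$ at some $\varphi$.

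**Step 2: the comparison.** Let $T:=\Theta\times X\times Z$. Let $A\subset C(T)$ be the linear space of functions $a(\theta,x)+b_\theta(z)$, where $a\in C(\Theta\times X)$, $\int a\,d\mu=0$, and $b\in C(\Theta\times Z)$ is balanced. For such a function, set

$$\varepsilon:=\min_T\,(c-M-a-b).$$

We show that $\varepsilon\le0$. Define

$$v_\theta(z):=\min_{x\in X}\{c_\theta(x,z)-M-a(\theta,x)\},\qquad\bar v:=\int v_\theta\,dm(\theta),\qquad\psi_\theta:=v_\theta-\bar v.$$

As before, $\psi$ is balanced and $\psi-\psi(z_0)\in K$, so $D(\psi)\le M$. Since $v_\theta\ge b_\theta+\varepsilon$ and $b$ is balanced, we have $\bar v\ge\varepsilon$. Thus

$$c_\theta(x,z)-\psi_\theta(z)\ \ge\ M+a(\theta,x)+\varepsilon,$$

which gives $D(\psi)\ge M+\varepsilon$. Hence $\varepsilon\le0$.

**Step 3: the couplings.** Every function $t(c-M)-f$, with $t\in\mathbb R$ and $f\in A$, has a nonpositive minimum. For $t>0$ this is Step 2 after scaling. For $t\le0$, set $z=z_0$ and integrate against $\mu$. The integral of $f$ is zero, and $M=D(\varphi)\le\int c_\theta(x,z_0)\,d\mu$ because $\varphi_\theta(z_0)=0$. So the total integral is nonpositive, and so is the minimum.

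Lemma 1 gives $\eta\in\Delta(T)$ that annihilates $A$ and satisfies $\int c\,d\eta=M$. Testing with the functions $a$ shows that its marginal on $\Theta\times X$ is $\mu$. Let $\nu$ be its marginal on $Z$. Testing with

$$b_\theta(z)=\Big(k(\theta)-\int k\,dm\Big)h(z),\qquad k\in C(\Theta),\ h\in C(Z),$$

shows that its marginal on $\Theta\times Z$ is $m\otimes\nu$.

Disintegrate $\eta$ as $dm(\theta)\,d\gamma_\theta(x,z)$. By uniqueness of disintegrations, $\gamma_\theta\in\Pi(\mu_\theta,\nu)$ for a.e. $\theta$. Finally,

$$\int_T\big(c_\theta(x,z)-\varphi_\theta(z)-\varphi_\theta^{c_\theta}(x)\big)\,d\eta=M-0-D(\varphi)=0.$$

The integrand is nonnegative, so it vanishes $\gamma_\theta$-a.e. for a.e. $\theta$. Thus $(\varphi,\gamma,\nu)$ is an equilibrium.

**Duality and characterization.** For any balanced $\varphi$, any $\nu\in\Delta(Z)$ and any couplings $\gamma_\theta\in\Pi(\mu_\theta,\nu)$, the inequalities (2) hold with $\theta$ in place of $j$. The left one does not involve $\gamma_\theta$. It integrates to $D(\varphi)\le J(\nu)$, and it is an equality for a.e. $\theta$ exactly when $D(\varphi)=J(\nu)$. So Proposition 1 remains valid, with "for $m$-a.e. $\theta$" in place of "for all $j$", and the proof of Theorem 2 applies unchanged. $\square$
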